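# Optimal Unique Games Hardness for Feedback Vertex Set in Digraphs without Long Chordless Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The local-ratio algorithm of Demetrescu and Finocchi approximates minimum feedback sets within the length λ of a longest cycle of the digraph. If it always picks a shortest cycle, its ratio for feedback vertex sets is at most the length ℓ of a longest *chordless* cycle. We prove that, under the Unique Games Conjecture, this is optimal for every fixed ℓ ≥ 2. For every ε > 0, ratio ℓ − ε is then NP-hard to achieve, even on unweighted digraphs whose chordless cycles all have length exactly ℓ. In particular, the threshold is 3 when all chordless cycles are triangles, although tournaments admit ratio 2.

We also prove that, under the Small Set Expansion Hypothesis, feedback arc set and weighted feedback vertex set are NP-hard to approximate within Ω(log λ/(log log λ)²) for every sufficiently large fixed λ.

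**Keywords:** hardness of approximation, feedback problems, chordless cycles, local ratio, Ramsey theory.

## 1 Introduction

A feedback vertex set of a digraph is a set of vertices that meets every directed cycle, and a feedback arc set is a set of arcs that does so. We write FVS and FAS for the problems of finding such sets of minimum weight.

Demetrescu and Finocchi [5] gave a local-ratio algorithm for both problems, with ratio at most the length λ of a longest cycle. They suggested, as a heuristic, always processing a shortest cycle. For FVS this rule has a provable effect: a shortest cycle has no chord, so the ratio is at most the length ℓ of a longest chordless cycle. The difference can be large, since a strongly connected tournament on n ≥ 3 vertices has λ = n and ℓ = 3.

We ask whether any polynomial-time algorithm can do better in terms of ℓ. There is reason to hope so. Forbidding long chordless cycles is a global restriction, and ratio ℓ has been beaten in several well-studied classes that satisfy it.

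**Related work.** On general digraphs both problems can be approximated within O(log n log log n) [7, 18]. Under the Unique Games Conjecture (UGC) [11], every constant ratio is NP-hard [9, 10, 19], and a recent preprint proves this for FVS unconditionally [16]. These hardness theorems place no upper bound on the length of the cycles, or of the chordless cycles, of their instances.

Dirks et al. [6] study FVS without long chordless cycles, mainly for kernelization, and record the ℓ-approximation for unit weights. Tournaments have ℓ ≤ 3 and admit a randomized 2-approximation [13]. Quasi-transitive digraphs also have ℓ ≤ 3, and their ratio was recently lowered to 9/4 [8] and then to 2 [15]. Bipartite tournaments have ℓ ≤ 4 and admit ratio 2 as well [21]. To our knowledge, the best lower bound for any fixed ℓ has been the factor 2 − ε inherited from vertex cover [12].

**Our results.** Assuming the UGC, we prove that ratio ℓ − ε is NP-hard for FVS for all fixed ℓ ≥ 2 and ε > 0. This holds for unit weights and for digraphs in which every chordless cycle has length exactly ℓ (Theorem 2). The shortest-cycle rule therefore attains the exact approximation threshold.

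We then turn to λ, for unweighted FAS and weighted FVS (Theorem 3). Under the UGC, no single constant ratio is achievable for all fixed λ unless P = NP. Under the Small Set Expansion Hypothesis (SSEH) [17], ratio Ω(log λ/(log log λ)²) is NP-hard. A proof of the UGC was announced in 2026 [16]. It would make Theorems 2 and 3(a) unconditional, but we keep the assumption explicit.

Our main reduction starts from Svensson's hardness theorem for hitting paths in acyclic digraphs [19]. It takes a product with a digraph of interlacing tuples, of the kind known as type-graphs [2]. Its analysis applies Ramsey's theorem to rounded probabilities, a device used in [1, 20]. Carbonero et al. [4] earlier controlled chordless cycles by adding arcs to an acyclic digraph, in work on colouring.

Section 2 fixes notation and states the two results that we use. Section 3 describes the algorithm and the reductions, and Section 4 analyzes them.

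## 2 Definitions and Notation

Digraphs have no loops. Paths and cycles are directed and simple. A cycle is *chordless* if its vertices induce no arcs other than its own. The *circumference* is the length of a longest cycle. The *density* of a subset of a finite set is the fraction of the elements that it contains.

For a digraph G, let fvs(G) be the smallest density of a feedback vertex set. Let π_ℓ(G) be the smallest density of a vertex set that meets every path on ℓ vertices.

The two complexity assumptions enter only through the following results.

**Fact 1** (Svensson [19, Theorem 1.1]). *Assume the UGC. For every integer ℓ ≥ 2 and every sufficiently small η > 0, it is NP-hard to distinguish acyclic digraphs G with π_ℓ(G) ≤ 1/ℓ + η from those with π_ℓ(G) ≥ 1 − η.*

**Fact 2** (Manurangsi [14, Lemma 9]). *Assume the SSEH. For every sufficiently small δ > 0, given a bipartite graph with sides of equal size, it is NP-hard to distinguish the following cases.*

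- *Yes: some complete bipartite subgraph has density at least 1/2 − δ in each side.*
- *No: no complete bipartite subgraph has density at least δ in each side.*

## 3 The Algorithm and the Reductions

Figure 1 recalls the vertex version of the algorithm of [5], with the shortest-cycle rule. We omit its second phase, which can only lower the weight of the solution.

```
Algorithm FVS (G = (V, A); vertex weights z)
1.  F ← ∅
2.  while G − F has a cycle
3.      let C be a shortest cycle of G − F
4.      subtract the minimum weight on C from every vertex of C
5.      add to F the vertices of C whose weight is now 0
6.  return F
```
*Figure 1: Local ratio with the shortest-cycle rule.*

### 3.1 Bounding the chordless cycles

We wish to close every ℓ-vertex path of an acyclic digraph G into a cycle. Adding an arc from the last vertex of each such path to the first is not enough. The new arcs may create long chordless cycles, and also cycles that avoid a good solution for G. We control both effects by attaching a tuple of integers to each vertex.

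Fix ℓ ≥ 2 and put d = (ℓ − 1)². A *tuple* is a sequence p = (p₀ < p₁ < … < p_d) of integers in [N] = {1, …, N}. A tuple q *follows* a tuple p if

$$q_{i+\ell-1}<p_i\qquad(0\le i\le d-\ell+1),\tag{1}$$

$$p_i<q_{i+\ell}\qquad(0\le i\le d-\ell).\tag{2}$$

For example, when ℓ = 3, each of the tuples

(11, 13, 15, 17, 19), (6, 8, 10, 12, 14), (1, 3, 5, 7, 9)

follows the previous one. The second overlaps the first, while the third lies entirely below the first.

Let P be a finite list of tuples, in which repeated entries count as distinct. Lemma 2 will supply a list that depends only on ℓ and an error parameter. Given an acyclic digraph G = (V, A), define H = H(G, P) on the vertex set V × P, with two kinds of arcs:

- a *step arc* (u, p) → (v, q) whenever (u, v) ∈ A and q follows p;
- a *return arc* (u, p) → (v, q) whenever p_d < q₀, for arbitrary u, v ∈ V.

Condition (1) makes the tuples descend fast enough that any ℓ − 1 consecutive steps are closed by a return arc. Condition (2) makes them descend slowly enough that a solution for G yields one for H. The return arcs form an interval order, which prevents a chordless cycle from using two of them.

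The main difficulty is that a feedback vertex set of H may treat the copies of a vertex of G very differently. The choice of P will ensure that this gains almost nothing.

### 3.2 Bounding all cycles

Fix an integer t ≥ 5, and put L = t·2^{t+1} and δ = 1/(4tL). Given a bipartite graph (X₀, Y₀, E), let X = X₀^t and Y = Y₀^t. For y ∈ Y define

$$\Gamma(y)=\{x\in X:\ x_iy_i\notin E\text{ for all }i\}.$$

We build vertex-weighted digraphs K₀, K₁, …, K_{2L}. Their vertices are *leaves*, each labelled by an element of X, and *gates*. The digraph K₀ has one leaf of weight 1/|X| for each label, and no arcs. We obtain K_{j+1} as follows.

1. For every word h over Y of length at most L, create a gate g_h. Its weight is infinite if |h| < L, and 1/(L|Y|^L) if |h| = L.
2. For every word h of length less than L, create a copy K^h of K_j, with weights multiplied by 1/(L|Y|^{|h|}).
3. For every such h, add arcs from g_h to all leaves of K^h. For each y ∈ Y, add arcs to g_{hy} from all leaves of K^h with label in Γ(y).
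4. For every word h of length L, add an arc from g_h to the gate g_∅ of the empty word.

The multipliers in step 2 sum to 1. Hence, in every K_j, the leaves with a given label have total weight 1/|X|. For fixed t, the construction has polynomial size.

## 4 Analysis of the Algorithm and of the Reductions

We first record the upper bound. Its proof is the standard local-ratio argument [3, 5].

**Theorem 1.** *If every chordless cycle of G has length at most ℓ, Algorithm FVS returns an ℓ-approximation.*

**Proof.** Let C_i be the cycle chosen in iteration i, and let ε_i be the amount subtracted. A shortest cycle of an induced subgraph is chordless in G, so |C_i| ≤ ℓ. The total subtracted from a vertex is at most its initial weight, with equality for vertices of F. Hence F weighs at most ℓΣε_i. Every feedback vertex set meets every C_i, so it weighs at least Σε_i. □

We now analyze H(G, P). Suppose that each of the tuples p¹, …, p^{ℓ−1} follows its predecessor, starting from p⁰. Applying (1) repeatedly gives

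$$p^{\ell-1}_{d}<p^{\ell-2}_{(\ell-2)(\ell-1)}<\dots<p^0_0.\tag{3}$$

Thus every path of ℓ − 1 step arcs is closed into a cycle by a return arc.

**Lemma 1.** *Every chordless cycle of H(G, P) has length exactly ℓ.*

**Proof.** For a vertex a of H, write min(a) and max(a) for the first and last entries of its tuple. By (1), min strictly decreases along step arcs. So every cycle contains a return arc.

Suppose that a cycle contains two distinct return arcs a → b and a′ → b′, named so that max(a) ≤ max(a′). Then max(a) < min(b′), so a → b′ is an arc. Since b′ ≠ b, it is a chord.

A chordless cycle therefore consists of a path a₀ → … → a_k of step arcs and a return arc a_k → a₀, where k ≥ 1. If k > ℓ − 1, then (3) gives the chord a_{ℓ−1} → a₀.

Suppose that k ≤ ℓ − 2, so that kℓ < d. Writing p^j for the tuple of a_j, condition (2) gives

$$\min(a_0)=p^0_0<p^1_\ell<\dots<p^k_{k\ell}\le\max(a_k).$$

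This contradicts the existence of the return arc. Hence k = ℓ − 1. □

To choose P, we need two more notions. A *box* is a set of tuples of the form

$$[a_0,b_0]\times\dots\times[a_d,b_d],\qquad a_0<b_0<a_1<b_1<\dots<a_d<b_d,$$

where the factors are intervals of integers in [N]. Through their endpoints, boxes correspond bijectively to the subsets of [N] of size 2d + 2. A *ladder* is a sequence of boxes Q₀, …, Q_{ℓ−1} such that every tuple of Q_{j+1} follows every tuple of Q_j.

The next lemma says that a set of tuples meets *all* the boxes of a random ladder almost as often as it contains a single random tuple.

**Lemma 2.** *For all ℓ ≥ 2 and η > 0 there are an integer N, a nonempty list P of tuples, and a probability distribution ν on ladders such that every set I of tuples satisfies*

$$\Pr_{(Q_0,\dots,Q_{\ell-1})\sim\nu}\bigl[I\cap Q_j\ne\emptyset\text{ for all }j\bigr]\ \ge\ \Pr_{p\in P}[p\in I]-\eta .$$

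*Here p is a uniformly random entry of P.*

**Proof.** Put M = 8ℓ² and γ = η/(ℓ·2^M). By Ramsey's theorem, we can choose N so that every colouring of the (2d + 2)-subsets of [N] with ⌊1/γ⌋ + 1 colours has a monochromatic set of size M.

Consider a finite zero-sum game. One player chooses a tuple p and a ladder, and the other chooses a set I of tuples. The first player receives

$$\mathbf 1[I\text{ meets every box of the ladder}]-\mathbf 1[p\in I].$$

We show that against any distribution of I the first player has a choice with expected payoff at least −η. By the minimax theorem, some mixed strategy then guarantees −η against every I. It can be taken rational, since the payoffs are integers. Its two marginals give P and ν.

So let I be random. For a box Q, let E_Q be the event that I meets Q. Colour the endpoint set of Q with ⌊Pr[E_Q]/γ⌋, and let Z = {z₀ < … < z_{M−1}} be monochromatic. Call Q a *Z-box* if all its endpoints lie in Z.

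*All Z-boxes have nearly the same event.* If Q ⊆ Q′ are Z-boxes, then E_Q ⊆ E_{Q′}, and their probabilities differ by less than γ. So the symmetric difference of the two events has probability less than γ.

Consider the move that replaces an endpoint of a Z-box by its predecessor in Z, provided that this predecessor is not already an endpoint. The move enlarges or shrinks one interval, so the two boxes are nested. Repeating such moves takes any Z-box to the box whose endpoints are the 2d + 2 smallest elements of Z.

Thus the graph on Z-boxes in which nested boxes are adjacent is connected. It has at most 2^M vertices. Summing along a path in it, we obtain

$$\Pr[E_Q\setminus E_{Q'}]\le 2^M\gamma=\eta/\ell\qquad\text{for all Z-boxes }Q,Q'.\tag{4}$$

*There is a ladder of Z-boxes.* For 0 ≤ c < 4ℓ², let J_c = [z_{2c}, z_{2c+1}]. These intervals are disjoint and increase with c. For 0 ≤ j < ℓ and 0 ≤ i ≤ d put

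$$c(j,i)=2i+(2\ell-1)(\ell-1-j),\qquad Q_j=\prod_{i=0}^{d}J_{c(j,i)}.$$

We have 0 ≤ c(j, i) < 4ℓ². Whenever the indices are in range,

$$c(j+1,\,i+\ell-1)=c(j,i)-1,\qquad c(j+1,\,i+\ell)=c(j,i)+1.$$

These identities give (1) and (2), so Q₀, …, Q_{ℓ−1} is a ladder.

Choose any p ∈ Q₀. By (4),

$$\Pr\Bigl[\bigcap_j E_{Q_j}\Bigr]\ge\Pr[E_{Q_0}]-\eta\ge\Pr[p\in I]-\eta .$$

This is the required choice for the first player. □

**Lemma 3.** *Let P be given by Lemma 2. Every acyclic digraph G satisfies*

$$\pi_\ell(G)-\eta\ \le\ \mathrm{fvs}(H(G,P))\ \le\ \pi_\ell(G).$$

**Proof.** *Upper bound.* Let D ⊆ V meet every ℓ-vertex path. For v ∉ D, let r(v) be the largest number of arcs on a path of G − D that ends at v. Then 0 ≤ r(v) ≤ ℓ − 2. Since G is acyclic, r(v) ≥ r(u) + 1 for every arc (u, v) of G − D.

On the vertices of H outside D × P, define

$$\varphi(v,p)=p_{\ell\, r(v)}.$$

The index is valid because ℓ(ℓ − 2) < d. Along a step arc (u, p) → (v, q), condition (2) gives

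$$\varphi(u,p)=p_{\ell r(u)}<q_{\ell r(u)+\ell}\le q_{\ell r(v)}=\varphi(v,q).$$

Along a return arc, φ(u, p) ≤ p_d < q₀ ≤ φ(v, q). So φ strictly increases along all remaining arcs. Hence D × P is a feedback vertex set, of the same density as D.

*Lower bound.* Let S ⊆ V × P have density σ and induce an acyclic subgraph. For v ∈ V, let I_v be the set of tuples p such that some copy of (v, p) lies in S. The average over v of Pr_{p∈P}[p ∈ I_v] is at least σ.

Average the inequality of Lemma 2 over the sets I_v. It follows that there is a single ladder Q₀, …, Q_{ℓ−1} for which

$$W=\{v\in V:\ I_v\cap Q_j\ne\emptyset\text{ for all }j\}$$

has density at least σ − η.

Suppose that G[W] contains a path v₀, …, v_{ℓ−1}. For each j, choose (v_j, p^j) ∈ S with p^j ∈ Q_j. These vertices form a path of step arcs, and (3) closes it into a cycle within S. This is impossible.

Hence V ∖ W meets every ℓ-vertex path, and π_ℓ(G) ≤ 1 − σ + η. Taking S as large as possible completes the proof. □

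**Theorem 2.** *Assume the UGC, and fix ℓ ≥ 2. For every sufficiently small η > 0, given an unweighted digraph H whose chordless cycles all have length exactly ℓ, it is NP-hard to distinguish*

$$\mathrm{fvs}(H)\le \frac1\ell+\eta\qquad\text{from}\qquad \mathrm{fvs}(H)\ge1-2\eta .$$

*Consequently, for every ε > 0, approximating FVS within ℓ − ε on these digraphs is NP-hard.*

**Proof.** The list P of Lemma 2 depends only on the constants ℓ and η. So G ↦ H(G, P) is computable in polynomial time. Apply this map to the instances of Fact 1, and use Lemmas 1 and 3. The ratio of the two bounds tends to ℓ as η tends to 0. □

We next analyze the construction of Section 3.2. Let τ_j be the minimum weight of a feedback vertex set of K_j.

**Lemma 4.** *The digraph K_{2L} has circumference at most (5L)^{2L}. In the Yes case of Fact 2, τ_{2L} ≤ 4·2^{−t}. In the No case, τ_{2L} ≥ 1/4.*

**Proof.** *Circumference.* Let Λ_j be the largest number of vertices on a path of K_j, so that Λ₀ = 1. Removing g_∅ splits a path of K_{j+1} into at most two paths. Each of them descends the tree of words, visiting at most L new gates and at most L copies of K_j, and never re-enters a copy that it has left. Hence

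$$\Lambda_{j+1}\le1+2L(\Lambda_j+1)\le5L\Lambda_j.$$

The circumference of K_{2L} is at most Λ_{2L}.

*Yes case.* Let X₁ ⊆ X₀ and Y₁ ⊆ Y₀ be the sides of the complete bipartite subgraph. Put D = (X₀ ∖ X₁)^t and B = Y₁^t. Then Γ(y) ⊆ D for all y ∈ B. The density of D is at most (1/2 + δ)^t ≤ 2·2^{−t}, and the density β of B is at least (1/2 − δ)^t ≥ 2^{−t−1}.

In K₀, delete the leaves with labels in D. In K_{j+1}, use the solution for K_j in every copy, and also delete each gate g_h such that |h| = L and no letter of h is in B.

By induction, no surviving cycle lies inside a copy. Any other cycle descends from g_∅ to a gate g_h with |h| = L. For each letter y of h, it visits a leaf with label in Γ(y). If all these leaves survive, no letter of h is in B, and so g_h is deleted. We therefore have a feedback vertex set.

Each level adds weight (1 − β)^L/L ≤ e^{−t}/L. Hence τ_{2L} ≤ 2·2^{−t} + 2e^{−t} ≤ 4·2^{−t}.

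*No case.* Write Γ(B) for the union of the sets Γ(y) over y ∈ B, and define Γ in the same way on each power Y₀^s. We claim that, for 1 ≤ s ≤ t, if B ⊆ Y₀^s has density at least sδ, then Γ(B) has density at least (1 − δ)^s.

For s = 1, the set X₀ ∖ Γ(B) is completely joined to B, so its density is less than δ.

For s > 1, let B′ consist of those y′ ∈ Y₀^{s−1} over which the fibre of B has density at least δ. Then B′ has density at least (s − 1)δ, so Γ(B′) has density at least (1 − δ)^{s−1}. Over each point of Γ(B′), the fibre of Γ(B) has density at least 1 − δ, by the case s = 1. This proves the claim.

Since (1 − δ)^t ≥ 1/2, we conclude that

$$D\subseteq X\text{ has density below }\tfrac12\quad\Longrightarrow\quad\Pr_{y\in Y}[\Gamma(y)\subseteq D]<t\delta .\tag{5}$$

Let F be a feedback vertex set of K_{j+1} of finite weight. Let w_h be its weight in K^h before scaling. Then w_h ≥ τ_j for every h, which shows that τ_{j+1} ≥ τ_j.

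Suppose that τ_j ≤ 1/4. Call h *heavy* if w_h ≥ 1/2, and put

$$\theta=\sum_{a=0}^{L-1}\ \Pr_{h\in Y^a}[h\text{ is heavy}].$$

The weight of F inside the copies is at least τ_j + θ/(4L).

Call a letter y *blocked at h* if F contains every leaf of K^h with label in Γ(y). If h is not heavy, the labels whose leaves in K^h all lie in F have density below 1/2. By (5), less than a tδ fraction of the letters are then blocked at h.

So a uniformly random word of length L has a letter blocked at the preceding prefix with probability at most θ + Ltδ = θ + 1/4. For every other word h of length L, the gate g_h must lie in F, since otherwise a cycle through g_∅ and g_h survives. Therefore

$$\tau_{j+1}\ \ge\ \tau_j+\frac1L\min_{\theta\ge0}\Bigl(\frac\theta4+\max\bigl\{0,\tfrac34-\theta\bigr\}\Bigr)\ \ge\ \tau_j+\frac1{8L}.$$

After 2L levels, this gives τ_{2L} ≥ 1/4. □

**Theorem 3.** *The following statements hold for weighted FVS and for unweighted FAS.*

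*(a) Assume the UGC. For every constant R there is a constant λ such that approximation within R is NP-hard on digraphs of circumference at most λ.*

*(b) Assume the SSEH. There is an absolute constant c > 0 such that, for every sufficiently large fixed λ, approximation within c·log λ/(log log λ)² is NP-hard on digraphs of circumference at most λ.*

**Proof.** We first recall how to pass from FVS to FAS. Suppose that the vertex weights z(v) are positive integers with polynomially bounded sum T. Split each vertex v into v⁻ and v⁺, and join v⁻ to v⁺ by z(v) internally disjoint paths of two arcs. Replace each arc (u, v) by T + 1 such paths from u⁺ to v⁻. The resulting unweighted FAS instance has the same optimum and four times the circumference.

(a) Take an instance H from Theorem 2, with ℓ > R and η small enough. Remove its return arcs, and add vertices s₁, …, s_N of weight |V(H)|. The original vertices keep weight 1. For each vertex (v, p), add an arc to s_{p_d}, and add arcs from all s_i with i < p₀.

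The two-arc paths through the new vertices correspond exactly to the return arcs. Deleting a new vertex costs as much as deleting all of H. So the optimum is unchanged.

A path of step arcs has at most N vertices, because p₀ strictly decreases along it. The circumference is therefore at most N(N + 1), which is a constant.

(b) Choose the largest t for which L = t·2^{t+1} satisfies 4(5L)^{2L} ≤ λ. Then t = O(log log λ), and maximality gives log λ = O(t²2^t).

In K_{2L}, replace the infinite weights by 1. Both bounds of Lemma 4 remain valid. The weights have a polynomially bounded common denominator, so they can be scaled to polynomially bounded integers. By Fact 2, every ratio below 2^{t−4} = Ω(log λ/(log log λ)²) is NP-hard. □

## 5 Concluding Remarks

Under the UGC, and unless P = NP, the best constant ratio for FVS on digraphs with no chordless cycle longer than ℓ is exactly ℓ. Local ratio with the shortest-cycle rule attains it. The better ratios known for tournaments and their relatives thus depend on more than the absence of long chordless cycles.

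The list P comes from Ramsey's theorem and is very large, so Theorem 2 concerns fixed ℓ. A smaller list would be a first step towards letting ℓ grow with the input. We do not claim that the bound of Theorem 3(b) is tight, and it would be interesting to derive it from the UGC alone.
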